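\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tz}{\widetilde{z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimax Regret for Bandit Linear Optimization\\ without an Exploration Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cesa-Bianchi and Kakade proved that a regret of $2\sqrt{3nd\log N}$ is
achievable in $n$ rounds of bandit linear optimization, for any $N$ actions in
$\R^d$ and losses bounded by $1$. Their proof, like its textbook version, rests
on an exploration distribution supplied by John's theorem or by optimal design.
We give a proof in which this ingredient disappears. The player samples directly
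from its weights, and multiplies each weight by a quadratic polynomial in the
usual loss estimate. The analysis consists of the first two moments of that
estimate, one scalar inequality, and a telescoping sum. It gives a regret of at
most $\sqrt{2nd\log N}+\log N$, which implies the original bound for all $n$,
$d$ and $N$, and it applies unchanged to linear bandits with expert advice.
\end{abstract}

\section{Introduction}

Bandit linear optimization is a game of $n$ rounds on a known set
$\cA\subset\R^d$ of $N\ge2$ actions. In round $t$ the player draws $a_t\in\cA$
while an adversary, who may use the past but does not see this draw, selects
$z_t\in\R^d$. The player pays $a_t^\top z_t$ and learns nothing else about
$z_t$. The only assumption is that $|a^\top z_t|\le1$ for all $a\in\cA$. The
quantity to be bounded is the regret
\[
R_n=\E\sum_{t=1}^n a_t^\top z_t-\min_{a\in\cA}\E\sum_{t=1}^n a^\top z_t .
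\]
The main theorem of \citet[Theorem 4]{BCK12} provides, for every such $\cA$, a
strategy with
\begin{equation}\label{eq:target}
R_n\le 2\sqrt{3nd\log N}.
\end{equation}
This order cannot be improved in general \citep{DHK08}. Our purpose is to prove
\eqref{eq:target} with fewer ingredients.

\subsection{Contribution and relation to earlier work}

The strategy of \citet{BCK12} is {\sc exp2}, that is, exponential weights on
unbiased loss estimates, previously studied by \citet{DHK08} and \citet{CL12}.
Its analysis uses $e^x\le1+x+x^2$, which fails for large $x$. The estimates must
therefore be kept bounded, and this is done by mixing the weights with a
distribution on the contact points of John's ellipsoid. Later proofs use a
volumetric spanner \citep{HK16} or the optimal design of \citet{KW60} instead.
The latter version, in \citet[Chapters 21 and 27]{LS20}, is the simplest earlier
proof that we know. Design-based exploration remains in use in recent work, see
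for example \citet{Jin26} and \citet{ZQSJ26}.

These proofs have five steps: (i) construct the exploration distribution;
(ii) deduce a uniform bound on the estimates; (iii) account for the difference
between the weights and the distribution that is played; (iv) compute two
moments of the estimates; (v) telescope the logarithms of the weights, with the
help of a scalar inequality. The proof given here has only steps (iv) and (v).
We replace the multiplier $e^x$ by $1+x+x^2/3+u$, where the bonus $u$ is
proportional to a known bound on $\E x^2$. The corresponding scalar inequality
holds on the whole real line, and takes one differentiation to prove. The range
of the estimates then plays no role, and steps (i)--(iii) are not needed. The
proof invokes no external theorem.

Several of the ideas are borrowed. Polynomial multipliers go back to the Prod
algorithm of \citet{CMS07}, and \citet{ZM24} showed that Prod with biased losses
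works for multi-armed bandits. Taking the logarithm of a quadratic to handle a
variable with only two moments is the idea of \citet{Cat12}. The case $u=0$ of
our scalar inequality is due to \citet{Del09}, see also \citet{BT19}. A bonus of
the same form as ours was used by \citet{BDH08} and \citet{ZL22} to obtain high
probability bounds. Closest in spirit is the work of \citet{ZIL25} on
heavy-tailed losses, where the estimates are clipped and a bonus cancels the
resulting bias. These last three papers still use an exploration distribution.
What we have not found in the literature is the observation that the bonus,
placed inside a quadratic multiplier, can replace that distribution altogether.

Other ways around John's theorem are known, but they use heavier tools.
\citet{IHSY20} truncate log-concave distributions, and obtain the rate
$d\sqrt n$ up to logarithmic factors. \citet{RV16} bound the Bayesian regret of
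Thompson sampling by $\sqrt{2nd\log N}$ in the present normalization, so our
leading constant is not new. Passing from their bound to an adversarial one
takes a minimax theorem, and gives either no explicit strategy \citep{LS19} or
one that solves a saddle-point problem in each round \citep{LG21}.

\subsection{Outline}

Section~\ref{sec:alg} describes the strategy and proves two lemmas.
Section~\ref{sec:main} completes the proof of \eqref{eq:target}, and then
discusses computation and expert advice. Our simplification comes from changing
the update, whereas the theorem of \citet{BCK12} is worded for {\sc exp2}.
Section~\ref{sec:exp2}, which is not needed for \eqref{eq:target}, therefore
derives that wording as well. Their separate results on Mirror Descent are not
considered here.

\section{Algorithm}\label{sec:alg}

The strategy is given in Figure~\ref{fig:qw}, where $P^+$ denotes the
pseudo-inverse of $P$. Since $1+x+x^2/3\ge1/4$ for all real $x$, the
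probabilities $p_t(a)$ stay positive. In particular every action lies in the
range of $P_t$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm:} \emph{Quadratic weights.}\\
\textbf{Parameter:} $\eta\in(0,1)$.

\medskip
Start from the uniform distribution $p_1$ on $\cA$. In round $t=1,\dots,n$:
\begin{itemize}
\item[(a)] Draw $a_t\sim p_t$ and observe $a_t^\top z_t$.
\item[(b)] Form $P_t=\sum_{a}p_t(a)\,aa^\top$ and
$\tz_t=P_t^+a_t\,(a_t^\top z_t)$. For each $a\in\cA$ put
\[
x_t(a)=-\eta\,a^\top\tz_t,\qquad v_t(a)=a^\top P_t^+a,\qquad
u_t(a)=\frac{\eta^2v_t(a)}{6(1-\eta)} .
\]
\item[(c)] With $f_t(a)=1+x_t(a)+\frac13x_t(a)^2+u_t(a)$, set
\[
p_{t+1}(a)=\frac{p_t(a)f_t(a)}{\sum_{b}p_t(b)f_t(b)} .
\]
\end{itemize}
\end{minipage}}
\caption{The quadratic weights strategy.}\label{fig:qw}
\end{figure}

We write $\E_t$ for the expectation over $a_t\sim p_t$, given $z_t$ and the
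first $t-1$ rounds. The first lemma is the standard moment computation.

\begin{lemma}\label{lem:moments}
If $\cA$ is contained in the range of $P_t$, then for all $a\in\cA$,
\[
\E_t\,x_t(a)=-\eta\,a^\top z_t,\qquad
\E_t\,x_t(a)^2\le\eta^2v_t(a),\qquad
\sum_{b}p_t(b)v_t(b)\le d .
\]
\end{lemma}

\begin{proof}
Since $\E_t\,a_ta_t^\top=P_t$, we have
$\E_t\,a^\top\tz_t=a^\top P_t^+P_tz_t=a^\top z_t$. Since $|a_t^\top z_t|\le1$,
we have $\E_t(a^\top\tz_t)^2\le a^\top P_t^+P_tP_t^+a=v_t(a)$. The last sum
equals $\operatorname{tr}(P_t^+P_t)\le d$.
\end{proof}

The second lemma adds the parameter $u$ to Delyon's inequality
$e^{x-x^2/6}\le1+x+x^2/3$.

\begin{lemma}\label{lem:scalar}
For all $x\in\R$ and $u\ge0$,
\[
(1+u)\log\Bigl(1+x+\frac{x^2}{3}+u\Bigr)\ \ge\ x-\frac{x^2}{6}+u .
\]
\end{lemma}

\begin{proof}
Let $g(x)$ be the left side minus the right side. The derivative
\[
g'(x)=\frac{(1+u)(1+2x/3)}{1+x+x^2/3+u}-1+\frac x3
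=\frac{x\,(u+x^2/9)}{1+x+x^2/3+u}
\]
has the sign of $x$. Hence $g(x)\ge g(0)=(1+u)\log(1+u)-u\ge0$.
\end{proof}

\section{Regret of quadratic weights}\label{sec:main}

The logarithm of a quadratic grows slowly, so the update gives too little credit
to an action whose estimated gain $x_t(a)$ is occasionally very large. We show
that the bonus makes up this shortfall for every action, however large $v_t(a)$
may be. The player pays only for the average of $v_t$ under $p_t$, which is at
most $d$.

\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$, the quadratic weights strategy satisfies
\begin{equation}\label{eq:general}
R_n\le\frac{\log N}{\eta}+\frac{\eta\,nd}{2(1-\eta)} .
\end{equation}
The choice $1/\eta=1+\sqrt{nd/(2\log N)}$ gives
\begin{equation}\label{eq:tuned}
R_n\le\sqrt{2nd\log N}+\log N
\qquad\text{and}\qquad
R_n\le(1+\sqrt2)\sqrt{nd\log N}.
\end{equation}
\end{theorem}

\begin{proof}
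Fix $a\in\cA$. We bound the numerator and the denominator in step
(c).\footnote{All expectations are finite. Indeed $v_t(a)\le d/p_t(a)$ by
Lemma~\ref{lem:moments}, $|x_t(a)|\le\max_bv_t(b)$ by Cauchy--Schwarz, and
$f_t\ge1/4$. By induction on $t$, both $1/p_t$ and $f_t$ are bounded by
deterministic constants.}
Write $u=u_t(a)$ and $m=-\eta\,a^\top z_t$. Neither depends on $a_t$, and
$m\le\eta$. Lemma~\ref{lem:moments} gives $\E_t\,x_t(a)=m$ and
$\E_t\,x_t(a)^2/6\le(1-\eta)u$. So by Lemma~\ref{lem:scalar},
\[
(1+u)\,\E_t\log f_t(a)\ \ge\ m+\eta u\ \ge\ (1+u)\,m ,
\]
that is,
\begin{equation}\label{eq:num}
\E_t\log f_t(a)\ge-\eta\,a^\top z_t .
\end{equation}
For the denominator, $\log y\le y-1$ and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:den}
\E_t\log\sum_bp_t(b)f_t(b)
\le\sum_bp_t(b)\,\E_t\bigl[f_t(b)-1\bigr]
\le-\eta\,\E_t\,a_t^\top z_t+\Bigl(\frac13+\frac1{6(1-\eta)}\Bigr)\eta^2d .
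\end{equation}
The term in parentheses is at most $\frac1{2(1-\eta)}$. Subtract \eqref{eq:den}
from \eqref{eq:num}, take expectations and sum over $t$:
\[
\log N\ \ge\ \E\log\frac{p_{n+1}(a)}{p_1(a)}
\ \ge\ \eta\,\E\sum_{t=1}^n(a_t-a)^\top z_t-\frac{\eta^2nd}{2(1-\eta)} .
\]
This proves \eqref{eq:general}. The stated $\eta$ has
$\eta/(1-\eta)=\sqrt{2\log N/(nd)}$, which gives the first bound in
\eqref{eq:tuned}. The second follows from the first if $\log N\le nd$, and from
$R_n\le2n$ otherwise.
\end{proof}

Since $1+\sqrt2<2\sqrt3$, the proof of \eqref{eq:target} is complete.
\citet{BCK12} also state the bound $2\gamma n+(\log N)/\eta+\eta nd$ for
parameters $\gamma\ge\eta d$. That expression is never below
$2\sqrt{3nd\log N}$, so \eqref{eq:tuned} improves on it for every choice of
their parameters.

A compact action set is handled by discretization, as in \citet{DHK08}. Equip
the span of $\cA$ with the norm whose unit ball is the convex hull of
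$\cA\cup-\cA$. A maximal $1/n$-separated subset of $\cA$ has at most $(2n+1)^d$
points, by comparison of volumes. Restricting play to it costs at most $1/n$ per
round, and hence $R_n\le1+(1+\sqrt2)\,d\sqrt{n\log(2n+1)}$.

\subsection{Computational aspects}

The strategy needs no preprocessing of $\cA$, and a round takes $O(Nd^2+d^3)$
arithmetic operations. On the other hand $\log p_t(a)$ is not an affine function
of $a$. The dynamic programming implementations of {\sc exp2}, available for
some exponentially large action sets, therefore do not carry over directly.

\subsection{Extension to expert advice}

Suppose that in round $t$ each of $N$ experts announces a vector
$a_t(k)\in\R^d$, that $|a_t(k)^\top z_t|\le1$, and that regret is measured
against the best expert. Keep $p_t$ on the experts, follow an expert drawn from
$p_t$, and use the vector $a_t(k)$ for expert $k$ in step (b).
Lemma~\ref{lem:moments} and inequalities \eqref{eq:num} and \eqref{eq:den} each
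concern a single round, so Theorem~\ref{th:main} holds with the same proof. In
this setting the strategy of \citet{BCK12} computes a new John ellipsoid in
every round.

\section{The original statement for {\sc exp2}}\label{sec:exp2}

For completeness we prove the bound for {\sc exp2} itself. The argument in this
section is the known one \citep{BCK12,LS20}, and it shows the three steps that
were avoided above.

Assume that $\cA$ spans $\R^d$. Let $\mu$ be a distribution on $\cA$ whose
matrix $M=\sum_a\mu(a)aa^\top$ is invertible and satisfies
\begin{equation}\label{eq:design}
a^\top M^{-1}a\le d\qquad\text{for all }a\in\cA .
\end{equation}
John's exploration has this property by its definition: in coordinates where
John's ellipsoid is the Euclidean unit ball, $M=I_d/d$ and $a^\top a\le1$. So
does any $\mu$ that maximizes $\det M$, because $a^\top M^{-1}a-d$ is the
derivative of $\log\det((1-s)M+s\,aa^\top)$ at $s=0$ \citep{KW60}. The strategy
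{\sc exp2} plays from $p_t=(1-\gamma)q_t+\gamma\mu$, where $q_1$ is uniform,
$q_{t+1}(a)\propto q_t(a)e^{x_t(a)}$, and $x_t$ is as in step (b). Neither the
strategy nor \eqref{eq:design} depends on the choice of linear coordinates.

\begin{theorem}[\citealp{BCK12}]
If \eqref{eq:design} holds and $0<\eta d\le\gamma\le1$, then {\sc exp2}
satisfies
\[
R_n\le2\gamma n+\frac{\log N}{\eta}+\eta nd .
\]
The right side equals $2\sqrt{3nd\log N}$ when $\gamma=\eta d$ and
$\eta=\sqrt{\log N/(3nd)}$.
\end{theorem}

\begin{proof}
From $P_t\succeq\gamma M$ we get $v_t\le d/\gamma$, and so
$|x_t(a)|\le\eta\sqrt{v_t(a)v_t(a_t)}\le1$. The multiplier $e^{x_t(a)}$ is
therefore at most $1+x_t(a)+x_t(a)^2$, and it satisfies \eqref{eq:num} with
equality. Telescoping $\log q_t(a)$ as in Theorem~\ref{th:main} gives
\[
\E\sum_{t=1}^n\sum_bq_t(b)\,(b-a)^\top z_t
\le\frac{\log N}{\eta}+\eta\,\E\sum_{t=1}^n\sum_bq_t(b)v_t(b).
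\]
Multiply by $1-\gamma$. As $(1-\gamma)q_t\le p_t$, the last term becomes at most
$\eta nd$ by Lemma~\ref{lem:moments}. It remains to add
$\gamma\sum_b\mu(b)(b-a)^\top z_t\le2\gamma$ for each round.
\end{proof}

\end{document}
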